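\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}
\def\eps{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{The Throughput of a Network with Many Levels of Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies a saturated series of $L$ levels of service with parallel servers, finite waiting rooms and blocking. All service times are independent and have finite means. When every level has $N$ servers and the same service tail $\overline{G}$, it is shown that the throughput stays bounded away from $0$ as $L$ grows if and only if
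$\int_0^\infty (t^{N+1}\overline{G}(t)^N)^{2/3}\,\mathrm{d}t/t<\infty$.
For power tails the critical index is therefore $1{+}1/N$, and the order of the throughput is determined at and below this index. We then prove that, if the means are bounded below and the moments of some order $1{+}\varepsilon$ are bounded above, square-root staffing achieves a target throughput with a constant that does not depend on the number of levels. For identical levels and a fixed waiting room, the square root cannot be improved unless services are deterministic. If the common distribution has no moment of order greater than $1$, no finite numbers of servers and waiting places prevent the throughput from vanishing. The main tools are comparisons with explicit schedules, a bound on greedy lattice animals with long-range dependent weights, and multiscale arguments.
\end{abstract}

\maketitle
\tableofcontents

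\section{Introduction}
B{\oe}uf and Robert~\cite{BR} analyzed an emergency call center with two levels of operators, where an operator of the first level keeps an urgent call until an operator of the second level takes it. For exponential durations and large numbers of operators they showed that, on the fluid scale, the system runs at the speed of its slower level. To first order, each level can then be staffed as if it were alone.

It is not clear that this rule survives when there are many levels. Blocking travels upstream and starvation travels downstream, so that every level suffers from the incidents of all the others, and in a long line there is always an incident somewhere. Two questions arise. How many servers per level prevent the throughput from vanishing as levels are added? And must the safety margin of a level grow with the number of levels? Both are answered below for independent service times.

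\subsection*{A Queueing Description of the Line}
There are $L$ levels, and an unlimited supply of jobs in front of level~$1$.
\begin{enumerate}
\item Level $i$ has $N_i$ servers. Its service times are positive, with distribution $G_i$, tail $\Gb_i$ and finite mean $m_i$. All service times are independent.
\item Two consecutive levels are separated by $B\geq 0$ waiting places, with $B$ finite.
\item A job that finishes at level $i<L$ moves on as soon as a server of level $i{+}1$ or a waiting place is free. Until then it blocks its server. A job that finishes at level $L$ leaves.
\end{enumerate}
Jobs may overtake each other inside a level. The throughput $\theta_L$ is the long-run number of jobs processed per unit of time. It is at most $\min_i N_i/m_i$, and $N_i{-}m_i\theta_L$ is the average number of blocked or idle servers at level~$i$. The line is \emph{homogeneous} if $N_i=N$ and $G_i=G$ for all $i$. In this case $S$ denotes a service time, $m=\E S$, and $\theta_L$ decreases to a limit $\theta_\infty$.

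The model of~\cite{BR} is a case with $L=2$ and $B=0$, a service at level~$1$ being the time an operator needs to find and process an urgent call. The critical ratio of that paper corresponds to $N_1/m_1=N_2/m_2$.

\subsection*{Literature}
\subsubsection*{Multi-Server Levels}
Networks with blocking are surveyed in Balsamo et al.~\cite{Balsamo}. For multi-server lines, bounds in the exponential case are given by van Dijk and van der Wal~\cite{vDvW}, and numerical approximations by van Vuuren et al.~\cite{vVAR}. The fluid limits of~\cite{BR} and of Zychlinski et al.~\cite{ZMM} concern a fixed number of levels, as do the deterministic Petri net models of Allamigeon et al.~\cite{ABG}. For a single queue, square-root staffing is classical, see Halfin and Whitt~\cite{HW}. So is the fact that a long delay may require several simultaneous long services, see Scheller-Wolf and Vesilo~\cite{SWV} and Foss and Korshunov~\cite{FK}.

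\subsubsection*{Long Lines of Single Servers}
Kelly~\cite{Kelly} studied the decay of the throughput with the length of the line, for jobs that keep the same service time at every level. For independent service times and $N=1$, Martin~\cite{MartinQ} proved that $\theta_\infty>0$ if $\Gb^{1/2}$ is integrable, a finite second moment being necessary. Zeng et al.~\cite{ZTX} treat fork-join networks of single servers with heavy tails. These works represent the system as a last-passage percolation with i.i.d.\ weights, and use the bounds on greedy lattice animals of Cox et al.~\cite{CGGK} and Martin~\cite{MartinA}.

For i.i.d.\ weights, tails of index less than $2$ are studied in Hambly and Martin~\cite{HM}. Ganguly et al.~\cite{GGN} showed by a multiscale construction that a finite second moment does not imply linear growth. Baslingker et al.~\cite{BSV} have recently obtained a sharp integral criterion for linear growth, with two-sided finite-size estimates. To the best of our knowledge, there are no corresponding results for lines with parallel servers.

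\subsection*{Contributions}
For a homogeneous line, with any $N\geq1$ and $B\geq 0$, Theorem~\ref{thm:crit} shows that $\theta_\infty>0$ if and only if
\begin{equation}\label{eq:crit}
\int_0^{\infty}\left(t^{N+1}\,\Gb(t)^N\right)^{2/3}\frac{\diff t}{t}<\infty .
\end{equation}
If $t^{\alpha}\Gb(t)$ has a positive finite limit for some $\alpha>1$, Theorem~\ref{thm:rates} gives, as $L\to\infty$,
\begin{equation}\label{eq:rates}
\theta_L\asymp
\begin{cases}
1&\text{if }\alpha>1+1/N,\\
(\log L)^{-3/(2N+2)}&\text{if }\alpha=1+1/N,\\
L^{-(N+1-N\alpha)/(N\alpha)}&\text{if }\alpha<1+1/N,
\end{cases}
\end{equation}
where $\asymp$ hides constants depending on $G$, $N$ and $B$. Waiting places do not move the threshold, whereas servers do. When $3/2<\alpha\leq2$, for example, a line of single servers collapses whatever its waiting rooms, and two servers per level with no waiting room are enough. For $N=1$ these two theorems are queueing counterparts of the percolation results just cited, and no novelty is claimed in that case.

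The second main result concerns large levels, which need not be identical. Assume that $m_i\geq1$ and that the moments of order $1{+}\eps$ are at most $M$. Theorem~\ref{thm:sqrt} gives a constant $\beta$, depending only on $\eps$ and $M$, such that for all $\lambda\geq1$
\begin{equation}\label{eq:staff}
N_i\geq\lambda m_i+\beta\sqrt{\lambda}\ \text{ for all } i\quad\Longrightarrow\quad\theta_L\geq\lambda\ \text{ for all } L.
\end{equation}
The margin need not grow with $L$, even logarithmically, and even when the variances are infinite. For homogeneous lines with $B$ fixed and non-deterministic services, this leads to a dichotomy, see Corollary~\ref{cor:dicho}. If $S$ has a finite moment of some order greater than~$1$, the infinite line loses an amount of order $\sqrt N$ of its capacity $N/m$, as a line with two levels does. Otherwise it loses all of it, for every $N$.

\subsubsection*{A Heuristic Picture}
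A level is stopped for a duration $t$ when $N$ services longer than $t$ start within about $t$ consecutive jobs. Per job and per level, this has probability $p(t)\approx t^{N-1}\Gb(t)^N$. Since delays spread to neighboring levels, $1/\theta_\infty$ should be comparable to the largest delay per job that a path of bounded slope can collect in the plane of levels and jobs. Put $a_k=4^kp(2^k)$. A path that changes its slope by $s_k$ in order to visit the stops of size $2^k$ collects about $\sqrt{a_ks_k}$ per job from them. Changes made at different scales are orthogonal, so that $\sum s_k^2$ must be bounded. The best choice is $s_k$ proportional to $a_k^{1/3}$, and the total is finite when $\sum a_k^{2/3}<\infty$. This is Condition~\eqref{eq:crit}.

\subsubsection*{Mathematical Aspects}
Because of overtaking, the evolution equations involve order statistics. They are not max-plus linear, and the last-passage representation of the single-server case is lost. It is replaced by comparisons with explicit schedules, based on a principle given in Section~\ref{sec:model}. The weights in these schedules are functionals of infinite-server queues, whose correlations are not summable when the variance is infinite. The key estimate, Proposition~\ref{prop:sticks} of Section~\ref{sec:aux}, controls this dependence uniformly in $L$. It is proved by bounding the optimal constant in terms of itself after a change of scale. The main results are established in Section~\ref{sec:main}.

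\section{The Stochastic Model}\label{sec:model}
\subsection*{Notations}
The $N$th largest term of a family of non-negative numbers is denoted by $\max^{(N)}$. It is $0$ if there are fewer than $N$ terms. For $x\geq0$, it is at most $x$ exactly when fewer than $N$ terms exceed $x$. The letter $C$ denotes a constant that may change from line to line and \emph{never depends on $L$}.

The variables $S_i(n)$, $1\leq i\leq L$, $n\in\Z$, are independent, and $S_i(n)$ has distribution $G_i$. Let $\nu_i=N_1{+}\cdots{+}N_{i-1}$. The services of level $i$ are numbered $\nu_i{+}1,\nu_i{+}2,\ldots$ in the order in which they start. Service $n$ starts at time $t_i(n)$ and lasts $S_i(n)$. The line is initially empty, and $t_i(n)=0$ for $n\leq\nu_i$.

\subsection*{Evolution Equations}
A service of level $i$ with number $n$ or more cannot start before $n{-}\nu_{i+1}$ services have been completed there. The time of this completion is therefore
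\[
F_i(n)={\max}^{(N_i)}\big(t_i(l)+S_i(l):\nu_i<l<n\big).
\]
Service $n$ of level $i$ needs $n{-}\nu_i$ completions at level $i{-}1$. It also needs a free server, that is, $n{-}\nu_{i+1}$ completions at level $i$ and $n{-}\nu_{i+1}{-}B$ starts at level $i{+}1$. With $F_0=t_{L+1}=0$, this gives
\begin{equation}\label{eq:rec}
t_i(n)=\max\big(F_{i-1}(n),\,F_i(n),\,t_{i+1}(n{-}B)\big),\qquad n\geq1.
\end{equation}
These equations are solved in increasing order of $n$ and, for each $n$, in decreasing order of $i$. Inductions on~\eqref{eq:rec} follow this order. Two consequences will be used. With $D=B+\max_iN_i$,
\begin{equation}\label{eq:cone}
t_{i'}(n')\geq t_i(n)\quad\text{if } n'-n\geq D|i'-i|.
\end{equation}
If $n>\nu_i$ and $N_i$ of the variables $S_i(n),\ldots,S_i(n{+}h{-}1)$ are at least $x$, then
\begin{equation}\label{eq:stop}
t_i(n+h)\geq t_i(n)+x .
\end{equation}

The existence of the throughput follows from the usual subadditive argument, see Baccelli and Foss~\cite{BF}.

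\begin{proposition}\label{prop:exist}
There is a constant $\theta_L\in(0,\min_iN_i/m_i]$ such that $t_i(n)/n$ converges almost surely to $1/\theta_L$ for every $i$. Appending a level does not increase it.
\end{proposition}
\begin{proof}
For $a\geq0$, let $t^{a}$ solve~\eqref{eq:rec} with the range $\nu_i<l<n$ replaced by $a<l<n$, and with $t^a_i(n)=0$ for $n\leq a$. Let $X_{a,n}$ be the maximum of $t^a_i(l)+S_i(l)$ over $i\leq L$ and $a<l\leq n$. For $a<a'$, induction gives $t^a\leq X_{a,a'}+t^{a'}$, so $(X_{a,n})$ is subadditive. Since $X_{0,1}=\max_iS_i(1)$ is integrable, Kingman's theorem shows that $X_{a,n}/n$ converges almost surely to a constant $\gamma$ independent of $a$.

One has $t^{\nu_L}\leq t\leq t^0$ and $\max_{1\leq l\leq n}S_i(l)/n\to0$, hence $\max_it_i(n)/n\to\gamma$. By~\eqref{eq:cone}, all levels have this limit. At most $N_i$ services are in progress at level $i$ at any time, so $\gamma\geq m_i/N_i$. Appending a level replaces $t_{L+1}=0$ by a non-negative sequence, which can only increase the solution.
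\end{proof}

\subsection*{Schedules}
A \emph{schedule} is a family of numbers $T_i(n)\geq0$, $1\leq i\leq L{+}1$, $n\geq1$, which is non-decreasing in $n$, non-increasing in $i$, and such that
\begin{equation}\label{eq:sched}
\#\{1\leq l<n:\ T_i(l)+S_i(l)>T_{i+1}(n)\}<N_i,\qquad i\leq L,\ n\geq1 .
\end{equation}

\begin{proposition}\label{prop:sched}
For every schedule and every $B$, one has $t_i(n)\leq T_i(n)$.
\end{proposition}
\begin{proof}
If this holds for all indices less than $n$, then $F_i(n)\leq T_{i+1}(n)\leq T_i(n)$ for all $i$, by~\eqref{eq:sched}. A downward induction on $i$ shows that the three terms of~\eqref{eq:rec} are at most $T_i(n)$.
\end{proof}

\section{Analysis of Auxiliary Random Fields}\label{sec:aux}
The schedules used later are given by maxima of sums of random weights along paths. This section provides bounds on such sums.

\subsection{Weights of Lattice Animals}
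Let $\Sigma=\{1,\ldots,L\}\times\Z$. The second coordinate is called vertical, and $\mathbf e=(0,1)$. Two sites are neighbors if each of their coordinates differs by at most~$1$. An \emph{animal} is a finite connected subset of $\Sigma$ containing $(1,1)$. A \emph{field} is a family $Y=(Y(z),z\in\Sigma)$ of non-negative random variables with bounded means. Write $Y(\Gamma)=\sum_{z\in\Gamma}Y(z)$ and
\[
\A(Y)=\limsup_{n\to\infty}\frac1n\,\E\max_{|\Gamma|\leq n}Y(\Gamma),
\]
where the maximum is over animals. The functional $\A$ is monotone, positively homogeneous, subadditive and invariant under vertical translations, and $\A(1)=1$. Moreover
\begin{equation}\label{eq:trivial}
\A(Y)\leq2L\sup_z\E Y(z).
\end{equation}
Applied to the remainder of a series, this bound shows that $\A(\sum_kY_k)\leq\sum_k\A(Y_k)$ whenever $\sum_k\sup_z\E Y_k(z)<\infty$.

For an integer $\ell\geq1$, the \emph{$\ell$-box} with label $(i,x)$ is the set of sites in $((i{-}1)\ell,i\ell]\times((x{-}1)\ell,x\ell]$. The sum of $Y$ over the box with label $z$ is denoted by $Y^{[\ell]}(z)$. This defines a new field on $\Sigma$.

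A field has \emph{range} $r$ if, for every $a$, the variables $Y(i,x)$ with $i\leq L$ and $x\equiv a$ modulo $r$ are independent. A field $I$ is \emph{controlled} by a field $J$ if
\[
\E\exp\big(I(\Delta)-2J(\Delta)\big)\leq1\quad\text{for all finite }\Delta\subset\Sigma .
\]
This property will always come from the bound $\E e^{\chi}\leq e^{2p}$ for a Bernoulli variable $\chi$ with parameter at most $p$. It is used through Jensen's inequality in the form
\begin{equation}\label{eq:jensen}
\E\sup_aX_a\leq\log\sum_a\E e^{X_a}.
\end{equation}
The next proposition is the covering argument of~\cite{CGGK,MartinA}.

\begin{proposition}\label{prop:animals}
With an absolute constant $C$,
\begin{enumerate}
\item[(i)] $\A(Y)\leq8\A(Y^{[\ell]})/\ell$;
\item[(ii)] if $I$ is controlled by $J$, then $\A(I^{[\ell]})\leq C+2\A(J^{[\ell]})$;
\item[(iii)] if $Y$ has range $r$, then $\A(Y)\leq Cr\int_0^\infty\sup_z\P(Y(z)>y)^{1/2}\diff y$.
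\end{enumerate}
\end{proposition}
\begin{proof}
An animal with at most $n$ sites is the trace of a walk of $2n$ steps from $(1,1)$, pauses being allowed. A piece of $\ell$ steps meets at most four boxes. The labels of the boxes met by the animal thus form an animal with at most $8n/\ell+4$ sites, which gives~(i). There are at most $9^{2n}$ animals with at most $n$ sites, and $I^{[\ell]}$ is controlled by $J^{[\ell]}$, so~(ii) follows from~\eqref{eq:jensen}.

A field $I$ of independent Bernoulli variables with parameters at most $p\in(0,1]$ is controlled by the constant $p$. Taking $\ell=\lceil p^{-1/2}\rceil$ in~(i) and~(ii) gives $\A(I)\leq C\sqrt p$. For~(iii), split $Y$ into $r$ fields of independent variables and use $Y\leq\sum_{k\in\Z}2^k\ind{Y>2^k}$.
\end{proof}

\subsection{A Field with Long-Range Dependence}
Fix $\eps\in(0,1]$. A \emph{system of sticks} is a countable family of independent lengths $\xi_a\geq0$ with deterministic bases $z_a\in\Sigma$. Stick $a$ covers the sites $z_a+j\mathbf e$ with $0\leq j<\xi_a$. The \emph{covering field} $Z(z)$ is the number of sticks covering $z$. The system has \emph{intensity} $K$ if
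\[
\sum_{a:z_a=z}\P(\xi_a\geq t)\leq Kt^{-1-\eps},\qquad z\in\Sigma,\ t>0.
\]
It has \emph{order} $u$ if it has intensity $u^{\eps/2}$ and all non-zero lengths are at least $u$. These systems have the following rescaling property.

\smallskip
\noindent\textbf{(R)} \emph{Consider a system of intensity $K$, an integer $\ell\geq1$, and $u\geq4$ with $u^{\eps/2}\geq4K\ell$. The number of sticks of length at least $\ell u/2$ that meet one of the $\ell$-boxes $z$ and $z{+}\mathbf e$ is at most $Z'(z)$, where $Z'$ is the covering field of a system of order $u$.}
\smallskip

Indeed, replace a stick based in the box $z$ by a stick based at $z{-}\mathbf e$, of length $(2\xi/\ell)\ind{\xi\geq\ell u/2}$. It covers the required labels because $2y>\lceil y\rceil+1$ for $y\geq2$. The new intensity is at most $\ell^2K(\ell/2)^{-1-\eps}\leq4K\ell$.

\begin{proposition}\label{prop:sticks}
There are constants $u_0\geq4$, $\kappa$ and $C$, depending only on $\eps$, such that the covering field of any system of order $u\geq u_0$ satisfies
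\[
\sup_z\E Z(z)\leq Cu^{-\eps/2},\qquad \A\big((Z-\kappa)^+\big)\leq Cu^{-\eps/2},\qquad\A(Z)\leq C .
\]
\end{proposition}
\begin{proof}
A stick has class $k$ if $2^k\leq\xi<2^{k+1}$. Only the classes $k\geq k_0=\lfloor\log_2u\rfloor$ occur. The mean number of sticks of class $k$ based at a site is at most $q_k=u^{\eps/2}2^{-k(1+\eps)}$. If $Z_k$ is their covering field, then
\begin{equation}\label{eq:meanZ}
\E\sum_{j\geq k}Z_j(z)\leq Cu^{\eps/2}2^{-k\eps}\leq C2^{-k\eps/2},\qquad k\geq k_0.
\end{equation}
This gives the first bound. With~\eqref{eq:trivial}, it also shows that the supremum $A^*$ of $\A(Z)$ over all systems of order at least $u_0$ in $\Sigma$ is finite. We have to bound $A^*$ independently of $L$.

Let $\Lambda=2+\lceil12/\eps\rceil$, $\kappa=\lceil8(\Lambda+1)/\eps\rceil$, and
\[
U_k=\sum_{k\leq j<\Lambda k}Z_j,\qquad V_k=\sum_{j\geq\Lambda k}Z_j,\qquad Y_k=Z_k\ind{V_k\geq1}.
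\]
At a given site, let $k\geq k_0$ be the smallest integer with $V_k=0$. There are $U_k$ sticks of class at least $k$ at this site, and $Z_j=Y_j$ for $j<k$. Consequently
\begin{equation}\label{eq:split}
(Z-\kappa)^+\leq\sum_{k\geq k_0}(U_k-\kappa)^++\sum_{k\geq k_0}Y_k ,
\end{equation}
and the means of these terms are summable by~\eqref{eq:meanZ}.

The field $U_k$ has range $2^{\Lambda k}$. Each of its values is a sum of independent Bernoulli variables, with mean at most $2^{-k\eps/4}\leq1/2$ if $u_0$ is large. Hence $\P(U_k\geq j)\leq2^{-jk\eps/4}$, and Proposition~\ref{prop:animals}(iii) gives
\[
\A\big((U_k-\kappa)^+\big)\leq C2^{\Lambda k}2^{-\kappa k\eps/8}\leq C2^{-k}.
\]

To bound $Y_k$, take $\ell=4^k$ and call a stick long if its class is at least $\Lambda k$. Let $J(z)$ be the indicator that a long stick covers $z{+}j\mathbf e$ for some $0\leq j\leq\ell$. Let $I(z)$ be $J(z)$ times the number of sticks of class $k$ based at $z$. A stick of class $k$ covers at most $2^{k+1}\leq\ell$ sites, so
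\[
Y_k^{[\ell]}(z)\leq2^{k+1}\big(I^{[\ell]}(z)+I^{[\ell]}(z-\mathbf e)\big).
\]
Each stick is long with probability at most $1/2$. Conditionally on the long sticks, the other lengths are independent, and their probabilities of having class $k$ are at most doubled. Thus $I$ is controlled by $2q_kJ$.

A long stick lies in one column, so it contributes at most $\ell$ to any value of $J^{[\ell]}$. Apply~(R) with $K=u^{\eps/2}\leq2^{k+1}$ and the order $u'=2^{(\Lambda-2)k+1}$. This is allowed since $4K\ell\leq2^{6k}\leq(u')^{\eps/2}$. As $u'\geq u_0$, we get $\A(J^{[\ell]})\leq\ell A^*$. By Proposition~\ref{prop:animals}(i) and~(ii),
\[
\A(Y_k)\leq C\,\frac{2^k}{\ell}\,(1+q_k\ell A^*)=C\big(2^{-k}+u^{\eps/2}2^{-k\eps}A^*\big).
\]
Summing in~\eqref{eq:split} gives $\A((Z-\kappa)^+)\leq Cu^{-\eps/2}(1+A^*)$, where $C$ does not depend on $u_0$. Choose $u_0$ so that $Cu_0^{-\eps/2}\leq1/2$. Then $A^*\leq\kappa+(1+A^*)/2$, and therefore $A^*\leq2\kappa+1$. The last two bounds follow.
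\end{proof}

\subsection{Fluctuations of Counts}
The following standard estimate is used in the many-server regime.

\begin{proposition}\label{prop:max}
Let $(V_l)$ be independent variables in $[-\infty,\infty)$ such that $\sum_l\P(V_l>x_0)\leq\mu$, and let
\[
X=\sup_{x\geq x_0}\Big|\sum_l\big(\ind{V_l>x}-\P(V_l>x)\big)\Big|.
\]
Then $\E e^{sX}\leq4e^{4s^2\mu}$ for $0\leq s\leq1/2$.
\end{proposition}
\begin{proof}
By symmetrization, $\E e^{sX}\leq\E\exp(2s\sup_{x\geq x_0}|\sum_l\epsilon_l\ind{V_l>x}|)$, where the $\epsilon_l$ are independent uniform signs. Given $(V_l)$, order the terms by decreasing $V_l$. The supremum is then at most the maximal modulus of a simple random walk with $n=\#\{l:V_l>x_0\}$ steps. By L\'evy's inequality the conditional expectation is at most $4e^{2s^2n}$. Finally $\E e^{2s^2n}\leq\exp(\mu(e^{2s^2}-1))\leq e^{4s^2\mu}$.
\end{proof}

\section{Asymptotic Study of Long Lines}\label{sec:main}
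Section~\ref{sec:fixed} proves Criterion~\eqref{eq:crit} and the rates~\eqref{eq:rates}. Section~\ref{sec:many} proves the staffing rule~\eqref{eq:staff}.

\subsection{The Regime with a Fixed Number of Servers}\label{sec:fixed}
Here the line is homogeneous. Let $H(t)=\int_t^\infty\Gb(y)\diff y$ and, for $k\geq0$,
\[
\rho_k=\min\big(1,H(2^k)\big)^{N-1},\qquad p_k=\Gb(2^k)\rho_k ,
\]
with $\rho_k=1$ if $N=1$.

We use the geometric lemma of Dorronsoro~\cite{Dor} and Jones~\cite{Jones}. For $f:\R\to\R$, let $\omega_f(j,\ell)$ be the distance from $f$ to the affine functions, for the uniform norm on $[(j{-}1)\ell,(j{+}2)\ell]$. There is an absolute constant $C$ such that, if $f$ is $1$-Lipschitz and $n$ is a power of two,
\begin{equation}\label{eq:jones}
\sum_{\ell\in\{1,2,4,\ldots,n\}}\ \sum_{0\leq j<n/\ell}\frac{\omega_f(j,\ell)^2}{\ell}\leq Cn .
\end{equation}

\begin{proposition}\label{prop:upper}
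Let $\eps\in(0,1]$. Assume that $\Gb(t)\leq Mt^{-1-\eps}$ for $t>0$ and that, for some integer $k_1\geq0$,
\begin{equation}\label{eq:hyp}
\sum_{0\leq k<k_1}(4^kp_k)^{2/3}+L\sum_{k\geq k_1}2^kp_k\leq M'.
\end{equation}
Then $1/\theta_L\leq C$, where $C$ depends only on $\eps$, $M$ and $M'$.
\end{proposition}
\begin{proof}
\emph{Step 1: a schedule.} Let
\[
R_i(n)={\max}^{(N-1)}\big((S_i(l)-n+l)^+:l<n\big),\qquad W_i(n)=\min\big(S_i(n),R_i(n)\big),
\]
with $R_i(n)=\infty$ if $N=1$. For $i\leq L{+}1$, define $T_i(1)=0$ and
\[
T_i(n+1)=1+\max\big(T_h(n)+W_h(n):\ \max(1,i{-}1)\leq h\leq L\big).
\]
This family has the required monotonicity, and $T_i(n)\geq T_i(l)+n-l$ for $l<n$ and $i\leq L$. Suppose that~\eqref{eq:sched} holds for $n$. To get it for $n{+}1$, it is enough to show that fewer than $N$ of the numbers $T_i(l)+S_i(l)$, $l\leq n$, exceed $T_i(n)+W_i(n)$. If $W_i(n)=S_i(n)$, the index $n$ does not count, and fewer than $N$ others count by~\eqref{eq:sched}. If $W_i(n)=R_i(n)$, at most $N{-}2$ indices $l<n$ count. Thus $T$ is a schedule, and
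\begin{equation}\label{eq:lpp}
t_1(n+1)\leq n+\max\sum_{l=1}^nW_{i_l}(l),
\end{equation}
where the maximum is over the sequences of levels with $i_{l+1}\leq i_l+1$.

Place service $l$ of level $i$ at the site $(i,2l{-}i{+}L)$. The sites $(i,x)$ of a sequence in~\eqref{eq:lpp} satisfy $1\leq x\leq2n{+}L$ and $i=f(x)$, for some $1$-Lipschitz function $f:\R\to[1,L]$. At the site of a service, let $I_k$ and $J_k$ be the indicators of $W_i(l)>2^k$ and of $R_i(l)>2^k$. Both fields vanish at the other sites. Note that
\begin{equation}\label{eq:dyadic}
W_i(l)\leq1+\sum_{k\geq0}2^k\ind{W_i(l)>2^k}.
\end{equation}
The event $R_i(l)>2^k$ means that $S_i(l')>2^k+l-l'$ for at least $N{-}1$ indices $l'<l$. Hence $\E J_k\leq\rho_k$ and $\E I_k\leq p_k$. By successive conditioning in $l$, the field $I_k$ is controlled by $\Gb(2^k)J_k$.

For $k<k_1$, let $s_k$ be the smallest element of $\{1,1/2,1/4,\ldots\}$ that is at least $1/(k{+}1)$ and at least $\min(1,4^kp_k)^{1/3}$. Put $w_k=2^k/s_k$ and $\ell_k=2^k/s_k^2$. By~\eqref{eq:hyp},
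\begin{equation}\label{eq:scales}
\sum_{k<k_1}s_k^2\leq C\qquad\text{and}\qquad\ell_kw_kp_k\leq C.
\end{equation}
In Steps 2 and 3, $k<k_1$ is fixed, $w=w_k$ and $\ell=\ell_k$.

\emph{Step 2: the field $J_k$.} We claim that $Y_k=(J_k^{[w]}-2w^2\rho_k)^+$ satisfies
\begin{equation}\label{eq:Yk}
\A(Y_k)\leq Cw\log(2w).
\end{equation}
Attach to each service a stick of length $2S_i(l)$, based at its site. This system has intensity $4M$. Let $u=\max(u_0,(16Mw)^{2/\eps})$, and call a stick long if its length is at least $wu/2$. Define $J'$ as $J_k$, but ignoring the indices $l'$ with a long stick. If $J'(z)\neq J_k(z)$, a long stick covers $z$. By~(R) and Proposition~\ref{prop:sticks},
\[
J_k^{[w]}\leq(J')^{[w]}+wZ\quad\text{with}\quad\A(Z)\leq C.
\]
The sum of $J'$ over a row of a box is a sum of at most $w$ independent Bernoulli variables with parameters at most $\rho_k$. Averaging over the rows and using convexity, we get $\E\exp((J')^{[w]}/w)\leq\exp(2w\rho_k)$. The field $X=((J')^{[w]}/w-2w\rho_k)^+$ therefore satisfies $\P(X>y)\leq e^{-y}$. It has range $r=\lceil u\rceil$. Proposition~\ref{prop:animals}(iii), applied to $(X-2\log r)^+$, gives $\A(X)\leq2\log r+C$. This proves~\eqref{eq:Yk}.

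\emph{Step 3: tubes.} Let $n$ be a power of two larger than all the $\ell_k$, $k<k_1$. A \emph{tube} $\mathcal T$ is specified by integers $g_{-1},\ldots,g_{n/\ell}$ in $[0,L]$ and integers $r_j\geq1$ such that
\[
|g_{j+1}-2g_j+g_{j-1}|\leq r_j,\qquad0\leq j<n/\ell .
\]
With $g(\cdot)$ the linear interpolation of $(g_j)$, it consists of the sites $(i,x)$ such that $j\ell<x\leq(j{+}1)\ell$ and $|i-wg(x/\ell)|\leq wr_j$ for some $j$. Its cost is $c(\mathcal T)=\sum_jr_j$. Since $\sum_{r\geq1}(2r{+}1)e^{-2r}\leq1$, the sum of $e^{-2c(\mathcal T)}$ over all tubes is at most $(L{+}1)^2$. By~\eqref{eq:jensen}, the variable
\[
\Xi_k=\sup_{\mathcal T}\big(I_k(\mathcal T)-2\Gb(2^k)J_k(\mathcal T)-2c(\mathcal T)\big)
\]
has mean at most $2\log(L{+}1)$.

Let $f:\R\to[1,L]$ be $1$-Lipschitz, and let $I_k(f)$ be the sum of $I_k$ over the sites $(f(x),x)$ with $1\leq x\leq n$. These sites belong to the tube $\mathcal T_f$ defined by
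\[
g_j=\lfloor f(j\ell)/w\rfloor,\qquad r_j=2+\lceil4\omega_f(j,\ell)/w\rceil .
\]
With $\eta_\ell(f)=n^{-1}\sum_{0\leq j<n/\ell}\omega_f(j,\ell)$, its cost satisfies
\[
2^kc(\mathcal T_f)\leq n\big(3s_k^2+4s_k\eta_\ell(f)\big).
\]
The center line of $\mathcal T_f$ has slope at most $2$, and $w$ divides $\ell$. The tube therefore meets at most $Cc(\mathcal T_f)\ell/w$ of the $w$-boxes. Since $\omega_f(j,\ell)\leq3\ell/2$, it stays within horizontal distance $13\ell$ of the graph of $f$. The labels of these boxes thus lie in an animal with at most $n_k=Cn\ell/w^2+L$ sites. It follows that
\[
J_k(\mathcal T_f)\leq C\ell w\rho_k\,c(\mathcal T_f)+\max_{|\Gamma|\leq n_k}Y_k(\Gamma).
\]
With~\eqref{eq:scales} and the definition of $\Xi_k$, we obtain, for all $f$ simultaneously,
\begin{equation}\label{eq:onescale}
2^kI_k(f)\leq Cn\big(s_k^2+s_k\eta_{\ell_k}(f)\big)+\mathcal E_k,
\end{equation}
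where $\mathcal E_k=2^k\Xi_k+2^{k+1}\Gb(2^k)\max_{|\Gamma|\leq n_k}Y_k(\Gamma)$. By~\eqref{eq:Yk} and $s_k\geq1/(k{+}1)$,
\[
\limsup_{n\to\infty}\E\,\mathcal E_k/n\leq C2^{-k\eps}(\ell/w)\log(2w)\leq C(k+1)^22^{-k\eps}.
\]

\emph{Step 4: summation.} Relation~\eqref{eq:jones} and the Cauchy--Schwarz inequality give $\sum_\ell\eta_\ell(f)^2\leq C$. The numbers $s_k$ that have a given value of $\ell_k$ are distinct powers of two, so their sum is at most twice the largest one. A second use of the Cauchy--Schwarz inequality, with~\eqref{eq:scales}, gives $\sum_{k<k_1}s_k\eta_{\ell_k}(f)\leq C$ for every $f$. For $k\geq k_1$, bound $I_k(f)$ by the sum of $I_k$ over the rows $1,\ldots,n$, whose mean is at most $nLp_k$. By~\eqref{eq:hyp} and~\eqref{eq:onescale},
\[
\limsup_{n\to\infty}\frac1n\,\E\sup_f\sum_{k\geq0}2^kI_k(f)\leq C
\]
along the powers of two. We conclude with~\eqref{eq:lpp} at the index $\lfloor(n{-}L)/2\rfloor$, Relation~\eqref{eq:dyadic} and Fatou's lemma.
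\end{proof}

The converse adapts the multiscale strategy of Ganguly et al.~\cite{GGN}. Single large weights are replaced by groups of $N$ long services, and slopes are controlled by a quadratic penalty.

\begin{proposition}\label{prop:lower}
There is $c>0$, depending only on $N$ and $B$, with the following property. For $\tau>0$ and $k\geq0$, let
\[
g_k=\P\big(\tau2^k<S\leq\tau2^{k+1}\big),\qquad s_k=\min\big(1,2^{k(N+1)}g_k^N\big)^{1/3}.
\]
If the sum of $s_k^2$ over the set $\{k\geq0:2^k\leq cLs_k^2\}$ is at least $1$, then $1/\theta_L\geq c\tau$.
\end{proposition}
\begin{proof}
By a change of time unit, assume $\tau=1$. Recall that $D=N{+}B$, and put
\[
C_1=12D(N+1),\quad c_0=1-\exp(-2^{-N}),\quad c_1=\frac{c_0}{8C_1},\quad\gamma=\frac{c_0}{106D^2N}.
\]

\emph{Step 1: choice of scales.} Group the elements $k$ of the finite set in the statement according to $j=\lfloor\log_2(2^k/s_k^2)\rfloor$. Within a group, $2^{k-j-1}<s_k^2\leq2^{k-j}$, so the largest $k$ carries at least a quarter of the sum. Keep only this element of each group, and then only the best residue class of $j$ modulo~$4$. Ordered by $j$, the remaining scales $k(1),\ldots,k(Q)$ are distinct and satisfy
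\[
\sum_{q\leq Q}s_{k(q)}^2\geq\frac1{16},\qquad\ell_q:=\big\lceil C_12^{k(q)}/s_{k(q)}^2\big\rceil\geq3\ell_{q-1},
\]
where $\ell_0=1$.

\emph{Step 2: obstacles.} Let $\chi_k(i,n)$, $k\geq0$, $(i,n)\in\Z^2$, be independent Bernoulli variables with parameters $g_k$. Since $\sum_{j\geq k}g_j=\Gb(2^k)$, they can be coupled with the service times so that $S_i(n)\geq2^k\chi_k(i,n)$ for all $k$ and $1\leq i\leq L$.

A \emph{window} of scale $k$ is a vertical segment from a foot $(i,n)$ to a top $(i,n{+}N2^k)$, where $n$ is a multiple of $N2^k$. It is an \emph{obstacle}, of weight $2^k$, if each of the $N$ consecutive blocks of $2^k$ indices starting from $n$ contains an index $l$ with $\chi_k(i,l)=1$. Distinct windows are obstacles independently, with probability at least
\begin{equation}\label{eq:obst}
2^{-N}\min(1,2^kg_k)^N\geq2^{-N-k}s_k^3 .
\end{equation}
For $z=(i,n)$ and $z'=(i',n')$, write $z\preceq z'$ if $n'-n\geq D|i'-i|$. In this case let $\Phi_q(z,z')$ be the largest total weight of a chain of obstacles of scales $k(1),\ldots,k(q)$ from $z$ to $z'$. This means that, for $\preceq$, the point $z$ precedes the first foot, each top precedes the next foot, and the last top precedes $z'$. The empty chain is allowed.

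\emph{Step 3: induction.} Let $\gamma_q=\min(\gamma,c_1\sum_{j\leq q}s_{k(j)}^2)$. We prove that, if $z\preceq z'$ and $\Delta=n'{-}n\geq\ell_q$, then, with $v=(i'{-}i)/\Delta$,
\begin{equation}\label{eq:ind}
\E\,\Phi_q(z,z')\geq\Delta\big(\gamma_q-4D^2\gamma v^2\big).
\end{equation}
The right-hand side is not positive if $q=0$ or $|v|\geq1/(2D)$. Assume therefore that $|v|<1/(2D)$ and that~\eqref{eq:ind} holds for $q{-}1$. Write $k=k(q)$, $s=s_k$, $\ell=\ell_q$ and $w=2^k/s$.

Cut $[n,n']$ at integers into $P\geq\Delta/(2\ell)$ pieces with lengths in $[\ell,2\ell]$. At each cut, take the site nearest to the straight line from $z$ to $z'$. In each piece, consider the windows of scale $k$ that lie in its middle third and whose foot is within horizontal distance $w$ of the line. There are at least
\[
\big(\ell/(3N2^k)-2\big)w\geq2^k/s^3
\]
of them. By~\eqref{eq:obst}, one of them is an obstacle with probability at least $c_0$. When this happens, select one by a fixed rule.

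The endpoints, the sites at the cuts and the selected obstacles define a polygonal path from $z$ to $z'$. Its vertices are within distance $(N{+}1)w$ of the line. Each segment other than an obstacle has height at least $\ell/3\geq\ell_{q-1}$. Its slope, that is, its horizontal displacement divided by its height, differs from $v$ by at most $6(N{+}1)w/\ell\leq1/(2D)$. Its endpoints are thus ordered for $\preceq$. Let $\Delta_a$ and $v_a$ be the heights and slopes of all the segments, obstacles included. Since $\sum\Delta_av_a=\Delta v$,
\begin{align*}
\sum_a\Delta_av_a^2-\Delta v^2&=\sum_a\Delta_a(v_a-v)^2\\
&\leq P\left(72(N+1)^2w^2/\ell+N2^k\right)\leq13N2^kP .
\end{align*}
The path depends only on $\chi_k$. Conditionally on it, the induction hypothesis applies to each segment other than an obstacle. Hence
\begin{align*}
\E\,\Phi_q(z,z')&\geq c_02^kP+\gamma_{q-1}\big(\Delta-N2^kP\big)-4D^2\gamma\big(\Delta v^2+13N2^kP\big)\\
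&\geq\Delta\big(\gamma_{q-1}-4D^2\gamma v^2\big)+c_02^kP/2 .
\end{align*}
As $\ell\leq2C_12^k/s^2$, the last term is at least $c_1s^2\Delta$. This proves~\eqref{eq:ind}.

\emph{Step 4: conclusion.} Take $c=\min(1/(5C_1),\gamma,c_1/16)$, $\ell=\ell_Q$ and $i=\ell{+}1$. Then $2\ell+1\leq L$, so every chain from $(i,n)$ to $(i,n{+}\ell)$ uses only levels of the line. For $n>\nu_L$, Relations~\eqref{eq:cone} and~\eqref{eq:stop} give
\[
t_i(n+\ell)-t_i(n)\geq\Phi_Q\big((i,n),(i,n+\ell)\big).
\]
Over consecutive intervals of length $\ell$, the right-hand sides are independent, bounded by $\ell$, and have means at least $c\ell$ by~\eqref{eq:ind}. The law of large numbers gives $1/\theta_L\geq c$.
\end{proof}

\begin{theorem}[Positivity of the limiting throughput]\label{thm:crit}
For a homogeneous line with $N\geq1$ servers per level and any finite $B$, one has $\theta_\infty>0$ if and only if
\[
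\int_0^{\infty}\left(t^{N+1}\,\Gb(t)^N\right)^{2/3}\frac{\diff t}{t}<\infty .
\]
\end{theorem}
\begin{proof}
Let $q=2N/3$ and $x_k(\tau)=2^{k(1+1/N)}\Gb(\tau2^k)$. By monotonicity of $\Gb$, for any $\tau>0$, the integral is finite if and only if $\sum_{k\geq0}x_k(\tau)^q<\infty$. We also use that, for $0<r<1$, the map $(x_k)\mapsto(\sum_{j\geq k}r^{j-k}x_j)$ preserves the summability of $q$th powers. This follows from Minkowski's inequality if $q\geq1$, and from the subadditivity of $x\mapsto x^q$ otherwise.

Assume that the integral is finite. Then $(x_k(1))$ is bounded, so $\Gb(t)\leq Mt^{-1-1/N}$ for some $M$. Let $y_k=\sum_{j\geq k}2^{-(j-k)/N}x_j(1)$. One has $2^{k/N}H(2^k)\leq y_k$, hence $4^kp_k\leq y_k^N$ and $\sum_k(4^kp_k)^{2/3}<\infty$. For each $L$, choose $k_1$ so large that the second term of~\eqref{eq:hyp} is at most~$1$. Proposition~\ref{prop:upper} bounds $1/\theta_L$ independently of $L$.

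Assume that the integral is infinite, and fix $\tau>0$. In the notation of Proposition~\ref{prop:lower}, $\Gb(\tau2^k)=\sum_{j\geq k}g_j$. The series $\sum_k(2^{k(1+1/N)}g_k)^q$ must therefore diverge, and so does $\sum_ks_k^2$. The hypothesis of that proposition holds for large $L$, hence $\theta_\infty\leq1/(c\tau)$. Since $\tau$ is arbitrary, $\theta_\infty=0$.
\end{proof}

\begin{theorem}[Power tails]\label{thm:rates}
Consider a homogeneous line such that $t^\alpha\Gb(t)$ has a positive finite limit as $t\to\infty$, for some $\alpha>1$. Then Relation~\eqref{eq:rates} holds, with constants depending only on $G$, $N$ and $B$.
\end{theorem}
\begin{proof}
The first case follows from Theorem~\ref{thm:crit}. Otherwise $\zeta=N{+}1{-}N\alpha$ is in $[0,1)$. Let $\tau_L=L^{\zeta/(N\alpha)}$ if $\zeta>0$, and $\tau_L=(\log L)^{3/(2N+2)}$ if $\zeta=0$, with $L\geq3$.

The variable $S/\tau_L$ satisfies the tail assumption of Proposition~\ref{prop:upper}, with $\eps=\alpha{-}1$ and $M$ independent of $L$. For this variable, $4^kp_k\leq C\tau_L^{-N\alpha}2^{k\zeta}$. With $k_1=\lceil\log_2L\rceil$, both terms of~\eqref{eq:hyp} are bounded independently of $L$. Hence $1/\theta_L\leq C\tau_L$.

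Apply Proposition~\ref{prop:lower} with $\tau=\delta\tau_L$, where $\delta>0$ is small and fixed. There is $c'>0$, depending only on $G$ and $N$, such that for large $L$ and all $k\geq0$,
\[
s_k^3\geq\min\big(1,c'\tau^{-N\alpha}2^{k\zeta}\big).
\]
If $\zeta>0$ and $\delta$ is small enough, the largest $k$ with $2^k\leq cL$ has $s_k=1$. If $\zeta=0$ and $\delta$ is small enough, then $s_k^2\geq2/\log_2L$ for all $k$, and every $k\leq(\log_2L)/2$ satisfies $2^k\leq cLs_k^2$ when $L$ is large. In both cases $1/\theta_L\geq c\delta\tau_L$.
\end{proof}

\subsection{The Many-Server Regime}\label{sec:many}
The levels may now differ. We assume that, for some $\eps\in(0,1]$ and $M\geq1$,
\begin{equation}\label{eq:moments}
m_i\geq1\quad\text{and}\quad\E\,S_i(1)^{1+\eps}\leq M,\qquad1\leq i\leq L.
\end{equation}
Up to the end of the proof of Theorem~\ref{thm:sqrt}, constants depend only on $\eps$ and $M$.

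The schedule will start service $n$ at time $n/\lambda$ plus a delay, and this delay is updated only between blocks of services. For $\lambda\geq6$, put $\sigma=\lambda^{-1/2}$ and $b=\lfloor\lambda/2\rfloor\geq\lambda/3$. Block $j$ consists of the indices $(j{-}1)b<n\leq jb$. Let $V_i(l)=l/\lambda+S_i(l)$ and, for $n$ in block $j$ and $v\geq0$,
\begin{multline*}
Q_i(n,v)=\#\{l\leq(j-1)b:\ V_i(l)>n/\lambda+v\}\\
+\#\{(j-1)b<l<n:\ V_i(l)>n/\lambda-\sigma\}.
\end{multline*}
The two terms are called the old count and the new count. The delay required by block $j$ at level $i$ is
\[
W(i,j)=\min\{v\geq0:\ Q_i(n,v)<N_i\text{ for all $n$ in block }j\}.
\]
It is well defined when $N_i\geq\lambda$, since the new count is less than $b$.

\begin{proposition}\label{prop:W}
Under Condition~\eqref{eq:moments}, there are $\beta_0$ and $\lambda_0$ such that, if $\lambda\geq\lambda_0$ and $N_i\geq\lambda m_i+\beta_0\sqrt\lambda$ for all $i$, then $\A(W)<\sigma/3$.
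\end{proposition}
\begin{proof}
Let $v_0=(100M)^{1/\eps}$, so that $\int_v^\infty\Gb_i\leq Mv^{-\eps}=(v/v_0)^{-\eps}/100$ for $v>0$. We bound $\min(W,v_0)$ and $(W-v_0)^+$ separately.

\emph{Step 1: long services.} A service of block $j'$ and duration $S$ can appear in an old count of block $j$ only if $j-j'<3S+1$. For $y\geq1$, attach to each service with $S>y$ a stick of length $4S$ based at $(i,j')$. The covering field $Z_y(i,j)$ bounds the contribution of these services to the old counts of block $j$. The system has intensity $16M\lambda$. If
\[
y\geq y_\lambda:=\max\big(u_0,(16M\lambda)^{2/\eps}\big),
\]
it has order $4y$, and Proposition~\ref{prop:sticks} applies.

\emph{Step 2: small delays.} Let $n$ be in block $j$, and let $x=(n{-}1{-}(j{-}1)b)/\lambda\leq1/2$. Comparing sums with integrals gives
\[
\E Q_i(n,v)\leq\lambda\int_{x+v}^\infty\Gb_i+\lambda\sigma+\lambda\int_0^x\Gb_i
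\leq\lambda m_i+\sqrt\lambda-\lambda\int_{1/2}^{1/2+v}\Gb_i .
\]
The last integral is concave in $v$, and it is at least $1/4$ at $v=v_0$ because $m_i\geq1$. It is therefore at least $v/(4v_0)$ on $[0,v_0]$. Let $X(i,j)$ be the supremum of $Q_i(n,v)-\E Q_i(n,v)$ over $n$ in block $j$ and $v\geq0$. If $v<W(i,j)$, then $Q_i(n,v)\geq N_i$ for some $n$ in the block. Thus
\begin{equation}\label{eq:small}
\min(W,v_0)\leq\frac{4v_0}{\lambda}\big(X-(\beta_0-1)\sqrt\lambda\big)^+ .
\end{equation}

Let $q^*=\lceil\log_2y_\lambda\rceil\leq C\log\lambda$. We have
\[
X\leq X_0+X_1+\cdots+X_{q^*}+Z_{2^{q^*}},
\]
where each $X_q(i,j)$ is a supremum as in Proposition~\ref{prop:max}, defined as follows.
\begin{itemize}
\item $X_0$ uses the variables $V_i(l)$ of block $j$ and all thresholds. It bounds the centered new count, because $V_i(l)>n/\lambda-\sigma$ always holds for $l\geq n$.
\item For $q\geq1$, $X_q$ uses the earlier blocks and $x_0=((j{-}1)b{+}1)/\lambda$. The variable $V_i(l)$ is replaced by $-\infty$ unless $S_i(l)$ is in $(2^{q-1},2^q]$, or in $(0,2]$ when $q=1$.
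\end{itemize}
For $q\geq1$, the parameter $\mu$ is at most $\lambda$ times the contribution of these durations to $m_i$. For all $q\geq0$ one can thus take $\mu=2M\lambda2^{-q\eps}$. The field $X_q$ has range $2^{q+2}$. Let $\delta_q=2+\sqrt\lambda\,2^{-q\eps/2}$. Proposition~\ref{prop:max} with $s=1/\delta_q$ gives $\P(X_q>y\delta_q)\leq Ce^{-y}$. By Proposition~\ref{prop:animals}(iii), for $a\geq1$,
\[
\sum_{q\leq q^*}\A\big((X_q-(4q+a)\delta_q)^+\big)\leq C\sum_{q\geq0}2^q\delta_qe^{-2q-a/2}\leq C\sqrt\lambda\,e^{-a/2}.
\]
Moreover $\sum_{q\leq q^*}(4q+a)\delta_q\leq Ca(\sqrt\lambda+(q^*)^2)\leq C'a\sqrt\lambda$. With $\beta_0=1+C'a$, Relation~\eqref{eq:small} and Proposition~\ref{prop:sticks} give
\begin{equation}\label{eq:small2}
\A\big(\min(W,v_0)\big)\leq Ce^{-a/2}\sigma+C/\lambda .
\end{equation}

\emph{Step 3: large delays.} Let $v\geq v_0$ and $y=(\lambda v)^{6/\eps}$, which exceeds $y_\lambda$ for large $\lambda$. If $W(i,j)>v$, the old count in $Q_i(n,v)$ is at least $\lambda/2$ for some $n$ in the block, and hence for its first index. Let $O(i,j)$ be the part of this last count that comes from durations at most $y$. Then $Z_y(i,j)\geq\lambda/4$ or $O(i,j)\geq\lambda/4$. For large $\lambda$,
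\[
\ind{W>v}\leq(Z_y-\kappa)^++\ind{O\geq\lambda/4}.
\]
The field $O$ has range $\lceil4y\rceil$ and mean at most $\lambda(v/v_0)^{-\eps}/100$. By Chernoff's bound,
\[
\P(O\geq\lambda/4)\leq\big(9(v/v_0)^{\eps}\big)^{-\lambda/4}.
\]
If $\lambda_0$ is large, this is at most $y^{-2}(\lambda v)^{-6}$ for all $\lambda\geq\lambda_0$ and $v\geq v_0$. By Propositions~\ref{prop:animals}(iii) and~\ref{prop:sticks}, both $\A(\ind{W>v})$ and $\sup_z\P(W(z)>v)$ are at most $C(\lambda v)^{-3}$. Since
\[
(W-v_0)^+\leq\sum_{k\geq0}2^kv_0\ind{W>2^kv_0},
\]
the means of $W$ are bounded and $\A((W-v_0)^+)\leq C\lambda^{-3}$. Add this to~\eqref{eq:small2}, then choose first $a$ and next $\lambda_0$ large enough.
\end{proof}

\begin{theorem}[Square-root staffing for any number of levels]\label{thm:sqrt}
For $\eps\in(0,1]$ and $M\geq1$, there is $\beta=\beta(\eps,M)$ with the following property. For all $L\geq1$, $B\geq0$ and $\lambda\geq1$, if Condition~\eqref{eq:moments} holds and
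\[
N_i\geq\lambda m_i+\beta\sqrt\lambda,\qquad1\leq i\leq L,
\]
then $\theta_L\geq\lambda$.
\end{theorem}
\begin{proof}
We first work under the assumptions of Proposition~\ref{prop:W}. For $1\leq i\leq L{+}1$, let $d_i(0)=0$ and
\begin{equation}\label{eq:delay}
d_i(j)=\max_{1\leq h\leq L}\big(d_h(j-1)+W(h,j)-\sigma(i-h-1)^+\big).
\end{equation}
These numbers are non-negative, non-increasing in $i$ and non-decreasing in $j$, and
\[
d_{i+1}(j)\geq d_i(j-1)+W(i,j),\qquad d_{i+1}(j)\geq d_i(j)-\sigma .
\]
Put $T_i(n)=n/\lambda+d_i(j)$ for $n$ in block $j$. By the first inequality for old services and the second one for new services, the count in~\eqref{eq:sched} is at most $Q_i(n,W(i,j))<N_i$. Hence $T$ is a schedule, and $t_1(jb)\leq jb/\lambda+d_1(j)$.

Suppose that $b(1/\theta_L-1/\lambda)>\sigma$. Then $U=\inf_j(d_1(j)-\sigma j)$ is almost surely finite. Fix $n$, and follow the maximizers in~\eqref{eq:delay} backwards from $d_1(n)$. This gives levels $h_1,\ldots,h_n$ and $h_{n+1}=1$ such that, with $R_j=\sum_{l\leq j}(h_{l+1}-h_l-1)^+$,
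\[
\sum_{l\leq j}W(h_l,l)=d_{h_{j+1}}(j)+\sigma R_j\geq\sigma(j+R_j)-\sigma L+U,\qquad j\leq n.
\]
Take the first $j$ with $j+R_j\geq n$, so that $j+R_j\leq n+L$. The increases of $h_1,\ldots,h_j$ add up to at most $j+R_j$, and its decreases to at most $j+R_j+L$. The sites $(h_l,l)$, $l\leq j$, thus lie in an animal with at most $3n+5L$ sites, whose weight is at least $\sigma n-\sigma L+U$. Fatou's lemma gives $\A(W)\geq\sigma/3$, which contradicts Proposition~\ref{prop:W}. Therefore $1/\theta_L\leq(1+3\sigma)/\lambda$, and $\theta_L\geq\lambda-3\sqrt\lambda$.

For a general $\lambda\geq1$, let $c=\max(\lambda_0,10)$, $\lambda'=\lambda+c\sqrt\lambda$ and $\beta=cM+\beta_0\sqrt{1+c}$. Since $m_i\leq M$, the assumptions of Proposition~\ref{prop:W} hold for $\lambda'$. Hence $\theta_L\geq\lambda'-3\sqrt{\lambda'}\geq\lambda$.
\end{proof}

A loss of order $\sqrt N$ is already present with two levels.

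\begin{proposition}\label{prop:two}
Consider a homogeneous line, let $N'=N{+}B$, and let $S'$ be an independent copy of $S$. With an absolute constant $c>0$,
\[
\theta_2\left(m+c\,\frac{\E|S-S'|}{\sqrt{N'}}\right)\leq N'.
\]
\end{proposition}
\begin{proof}
Consider also the line with two levels of $N$ and $N'$ servers and no waiting room. By~\eqref{eq:rec}, its two levels start service $n$ at the same time $\tilde t(n)$, which depends only on services with smaller numbers. In the original line, $t_1\leq t_2$ and
\[
{\max}^{(N')}\big(t_2(l)+S_2(l):N<l<n\big)\leq F_2(n-B)\leq t_1(n).
\]
Induction gives $\tilde t\leq t_1$. It is thus enough to prove the bound for the throughput $\tilde\theta$ of the new line.

Fix a time $x$, and let $\chi_i(n)$ be the indicator of $\tilde t(n)\leq x<\tilde t(n)+S_i(n)$. Put
\[
Q_i(x)=\sum_{n>N}\chi_i(n)\leq N',\qquad V(x)=\sum_{n>N}\big(\chi_1(n)-\chi_2(n)\big)^2\leq2N'.
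\]
The variable $X=Q_1(x)-Q_2(x)$ is the limit of a martingale in $n$ with quadratic variation $V(x)$. Hence $\E X^2=\E V(x)$ and, by Burkholder's inequality, $\E X^4\leq CN'\,\E V(x)$. H\"older's inequality gives
\[
\E\big(2N'-Q_1(x)-Q_2(x)\big)\geq\E|X|\geq\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\geq\frac{\E V(x)}{\sqrt{CN'}},
\]
the inequality between the extreme terms being trivial if $\E V(x)=0$. By the law of large numbers, the time averages of $Q_i$ and $V$ converge almost surely to $m\tilde\theta$ and $\tilde\theta\,\E|S-S'|$. Since these processes are bounded, averaging the inequality over $x$ gives the result.
\end{proof}

\begin{corollary}\label{cor:dicho}
Consider homogeneous lines with $G$ and $B$ fixed.
\begin{enumerate}
\item If $\E S^{1+\eps}<\infty$ for some $\eps>0$ and $S$ is not deterministic, there are constants $0<c<C$ such that, for all large $N$ and all $2\leq L\leq\infty$,
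\[
N/m-C\sqrt N\leq\theta_L\leq N/m-c\sqrt N .
\]
\item If $\E S^{1+\eps}=\infty$ for all $\eps>0$, then $\theta_\infty=0$ for every $N$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, one may assume $\eps\leq1$ and $m=1$. Apply Theorem~\ref{thm:sqrt} with $\lambda=N-\beta\sqrt N$, and Proposition~\ref{prop:two} with $\theta_L\leq\theta_2$. For the second part, if $\theta_\infty>0$ for some $N$, then Condition~\eqref{eq:crit} holds by Theorem~\ref{thm:crit}. It implies that $t^{1+1/N}\Gb(t)$ is bounded, so that $\E S^{1+\eps}<\infty$ for $\eps<1/N$.
\end{proof}

\end{document}
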